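# A short proof of corrected optimality conditions for a set-valued fractional multiobjective problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gadhi, Hamdaoui, El Idrissi and Rahou stated Karush–Kuhn–Tucker conditions for a fractional multiobjective problem with locally Lipschitz set-valued objectives under a Guignard constraint qualification. Their theorem, as printed in 2021, is false, even for smooth data. We give a short proof of a corrected version, for objectives whose support functions have bounded upper semi-regular convexificators. It assumes an Abadie-type inclusion, and it asserts the equalities for the support functions only for objectives with a positive multiplier. The proof uses one projection and no calculus rule for convexificators. We also show that no weaker condition on the constraints is sufficient for all such objectives.

**Mathematics Subject Classification.** 90C29, 90C32, 90C46, 49J52.

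**Keywords.** Convexificators, fractional optimization, set-valued optimization, constraint qualifications, necessary optimality conditions.

## 1. Introduction

Constraint qualifications do not behave in the same way for one objective and for several. For one smooth objective, Gould and Tolle [11] showed that Guignard's condition is the weakest one that guarantees multipliers. Wang and Yang [17] found that this scalar theory does not carry over to several objectives; see also Aghezzaf and Hachimi [2] and Castellani and Pappalardo [3]. Haeser and Ramos [12] and Stein and Volk [16] identified weakest qualifications for smooth multiobjective problems. For nonsmooth problems, multiplier rules have been expressed through the convexificators of Jeyakumar and Luc [13], for instance by Dutta and Chandra [7] and by Li and Zhang [15]. Gadhi, Hamdaoui, El Idrissi and Rahou [10] applied this tool to the following problem.

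Let $I=\{1,\dots,n\}$, $J=\{1,\dots,q\}$ and $T=\{1,\dots,m\}$. Given lower semicontinuous functions $\varphi_j,\phi_t:\mathbb R^p\to\mathbb R$, put
$$C=\{x\in\mathbb R^p:\ \varphi_j(x)\le 0,\ \phi_t(x)=0,\ j\in J,\ t\in T\}.$$
Let $F_i,G_i:\mathbb R^p\rightrightarrows\mathbb R$, $i\in I$, be locally Lipschitz set-valued mappings with
$$F_i(x)\subset[0,+\infty),\qquad G_i(x)\subset(0,+\infty)\qquad\text{for all }x\in C. \tag{1.1}$$
The problem is
$$(P):\qquad \min\ H(x)=H_1(x)\times\dots\times H_n(x)\quad\text{subject to } x\in C,$$
where $H_i(x)=\{y/z:\ y\in F_i(x),\ z\in G_i(x)\}$. A pair $(\bar x,\bar h)$ with $\bar x\in C$ and $\bar h\in H(\bar x)$ is a *weak local Pareto minimal point* of $(P)$ if $\bar x$ has a neighborhood $V$ such that
$$h-\bar h\notin-\operatorname{int}\mathbb R^n_+\qquad\text{for all }h\in H(x),\ x\in V\cap C. \tag{1.2}$$

Theorem 3.4 of [10] asserts that, at such a point, a Guignard qualification implies the multiplier rule (3.1) below and the equalities (3.2). **That statement cannot be proved at its printed strength, because both assertions fail** (Examples 3.2 and 3.3). We prove it with two changes.

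1. Guignard's condition is replaced by an Abadie-type inclusion, which follows from it when the contingent cone is convex. This inclusion is also necessary if the rule is to hold for all admissible objectives (Proposition 3.10).
2. The equalities are asserted for the objectives with a positive multiplier. They hold for all objectives exactly when $\bar h$ is Pareto minimal in $H(\bar x)$ (Remark 3.6).

An erratum [8] to [10] appeared in 2023. We have not been able to consult its text, and it may contain either change. Our comments concern the 2021 version, and we claim no priority for noticing that it needs correction.

The argument in [10] passes through an auxiliary problem in $\mathbb R^{p+2n}$, a convexificator of a maximum function, and the calculus of support functions. Lara, Pandey and Singh [14] treat a related single-valued bilevel problem under an Abadie condition, using an oriented distance function and a chain rule for upper semicontinuous convexificators. Our proof has two steps. Along a feasible sequence, one objective fails to improve infinitely often, so it is enough to differentiate that objective. The projection of the origin onto a closed convex set then gives the multipliers.

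The ingredients are classical. Replacing $y/z$ by $y-\bar h z$ is Dinkelbach's device [6], which is also used in [10], as are the support functions. A vector of least norm is the usual source of a descent direction in minimax and multiobjective optimization [4, 9].

Section 2 fixes the notation. Section 3 contains the counterexamples, the theorem and its converse. Section 4 concludes.

## 2. Preliminaries

For $D\subset\mathbb R^p$, we write $\operatorname{co}D$ for the convex hull, $\operatorname{cone}D$ for the smallest convex cone containing $D\cup\{0\}$, and $\overline{\operatorname{cone}}\,D$ for its closure. The negative polar cone is $D^-=\{v:\langle v,u\rangle\le0\ \ \forall u\in D\}$. The contingent cone to $C$ at $\bar x\in C$ is the closed cone
$$T(C,\bar x)=\{d:\ \exists\, s_k\searrow0,\ \exists\, d_k\to d\ \text{ with }\ \bar x+s_kd_k\in C\}.$$

A mapping $\Psi:\mathbb R^p\rightrightarrows\mathbb R$ is locally Lipschitz if every point has a neighborhood $U$ and a constant $\kappa$ such that
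$$\Psi(x)\subset\Psi(x')+\kappa\|x-x'\|\,[-1,1]\qquad\text{for all }x,x'\in U.$$
The support functions of the data are
$$\sigma_i(x)=\inf F_i(x),\qquad \xi_i(x)=\sup G_i(x).$$

**Remark 2.1.** Taking infima and suprema in the Lipschitz inclusion gives $\sigma_i(x)\ge\sigma_i(x')-\kappa\|x-x'\|$ and $\xi_i(x)\le\xi_i(x')+\kappa\|x-x'\|$. Hence $\sigma_i$ and $\xi_i$ are finite and Lipschitz near any point where they are finite (compare [5]).

For a function $f$ that is finite at $x$, let $f^-(x,v)$ and $f^+(x,v)$ be the lower and upper limits of $[f(x+sv)-f(x)]/s$ as $s\searrow0$.

**Definition 2.2** ([7, 13])**.** A closed set $\partial^*f(x)\subset\mathbb R^p$ is an *upper convexificator* of $f$ at $x$ if
$$f^-(x,v)\le\sup_{\eta\in\partial^*f(x)}\langle\eta,v\rangle\qquad\text{for all }v\in\mathbb R^p.$$
It is an *upper semi-regular convexificator* (USRCF) if the same holds with $f^+$ in place of $f^-$.

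Taking $v=0$ shows that such a set is nonempty. If $f$ is differentiable at $x$, then $\{\nabla f(x)\}$ is a USRCF.

The proof of the theorem uses two elementary facts of convexity. The convex hull of a compact subset of $\mathbb R^p$ is compact. A nonempty closed convex set $S\subset\mathbb R^p$ has a point $w$ of least norm, and
$$\langle u,w\rangle\ge\|w\|^2\qquad\text{for all }u\in S. \tag{2.1}$$

## 3. Necessary optimality conditions

Fix $\bar x\in C$, $\bar y_i\in F_i(\bar x)$ and $\bar z_i\in G_i(\bar x)$, and put $\bar h_i=\bar y_i/\bar z_i\ge0$. Fix also upper convexificators of $\varphi_j$, $\phi_t$ and $-\phi_t$ at $\bar x$; these need not be bounded. With $J_0(\bar x)=\{j\in J:\varphi_j(\bar x)=0\}$, set
$$\Lambda(\bar x)=\bigcup_{j\in J_0(\bar x)}\partial^*\varphi_j(\bar x)\ \cup\ \bigcup_{t\in T}\partial^*\phi_t(\bar x)\ \cup\ \bigcup_{t\in T}\partial^*(-\phi_t)(\bar x),\qquad N=\overline{\operatorname{cone}}\,\Lambda(\bar x).$$
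The convex cone generated by a finite union is the sum of the convex cones generated by its members, so
$$N=\operatorname{cl}\Big(\sum_{j\in J_0(\bar x)}\operatorname{cone}\partial^*\varphi_j(\bar x)+\sum_{t\in T}\operatorname{cone}\partial^*\phi_t(\bar x)+\sum_{t\in T}\operatorname{cone}\partial^*(-\phi_t)(\bar x)\Big).$$

On the objectives we make the same assumption as [10].

**(A)** For each $i\in I$, the functions $\sigma_i$ and $-\xi_i$ are finite at $\bar x$ and have bounded USRCFs $\partial^*\sigma_i(\bar x)$ and $\partial^*(-\xi_i)(\bar x)$.

**Definition 3.1.** The nonsmooth Guignard qualification of [10] is
$$[T(C,\bar x)]^-\subset N. \tag{NGCQ}$$
The nonsmooth Abadie qualification (compare [1]) is
$$[\Lambda(\bar x)]^-\subset T(C,\bar x). \tag{NACQ}$$

Theorem 3.4 of [10] assumes (A), bounded USRCFs for the constraints, and (NGCQ). It claims that at a weak local Pareto minimal point there are $\alpha_i\ge0$ with $\sum_{i\in I}\alpha_i=1$ such that
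$$0\in\sum_{i\in I}\alpha_i\operatorname{co}\big[\partial^*\sigma_i(\bar x)+\bar h_i\,\partial^*(-\xi_i)(\bar x)\big]+N, \tag{3.1}$$
and that
$$\bar y_i=\sigma_i(\bar x),\qquad \bar h_i\bar z_i=\bar h_i\,\xi_i(\bar x). \tag{3.2}$$
In the next two examples, every convexificator is the singleton consisting of the gradient. The first is an instance of the known gap studied in [2, 3, 17].

**Example 3.2** (the inclusion fails under (NGCQ))**.** Let $p=n=2$, $\varphi_1=-x_1$, $\varphi_2=-x_2$ and $\phi_1=x_1x_2$, so that $C$ is the union of the two nonnegative half-axes. Take
$$F_1(x)=\{e^{x_1-2x_2}\},\qquad F_2(x)=\{e^{x_2-2x_1}\},\qquad G_1(x)=G_2(x)=\{1\},$$
with $\bar x=0$ and $\bar h=(1,1)$. At every other point of $C$ one objective exceeds $1$, so (1.2) holds. Moreover $T(C,0)=C$ and $[T(C,0)]^-=-\mathbb R^2_+=N$, so (NGCQ) holds.

The right-hand side of (3.1) is
$$\alpha_1(1,-2)+\alpha_2(-2,1)-\mathbb R^2_+ .$$
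The coordinates of any vector in this set have sum at most $-1$. Thus (3.1) fails for every choice of multipliers.

The step of [10] that breaks down is the following. From $\max_{a\in K}\langle a,d\rangle\ge0$ for all $d\in T(C,\bar x)$, with $K$ compact and convex, it infers $0\in K+[T(C,\bar x)]^-$. This can fail when the contingent cone is not convex, as it does here for $K=\operatorname{co}\{(1,-2),(-2,1)\}$.

**Example 3.3** (the equalities can fail for some index)**.** Let $p=1$, $n=2$, $\varphi_1\equiv-1$ and $\phi_1\equiv0$. Then $C=\mathbb R$ and both qualifications hold. Take $F_1=G_1=G_2\equiv\{1\}$ and $F_2\equiv[1,2]$. The first objective is constant, so $\bar x=0$ and $\bar h=(1,2)$ satisfy (1.2). Necessarily $\bar y_2=2$, whereas $\sigma_2(0)=1$.

We now turn to the corrected theorem. Put
$$I_0=\{i\in I:\ (3.2)\text{ holds}\},\qquad A_i=\operatorname{co}\big[\partial^*\sigma_i(\bar x)+\bar h_i\,\partial^*(-\xi_i)(\bar x)\big].$$
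Under (A), each $A_i$ is nonempty, compact and convex. The following lemma needs no constraint qualification.

**Lemma 3.4.** *Assume (A), and let $(\bar x,\bar h)$ be a weak local Pareto minimal point of $(P)$. For every $d\in T(C,\bar x)$ there are $i\in I_0$ and $a\in A_i$ with $\langle a,d\rangle\ge0$. In particular, $I_0\neq\emptyset$.*

*Proof.* By Remark 2.1, $\theta_i=\sigma_i-\bar h_i\xi_i$ is Lipschitz near $\bar x$. Since $\bar h_i\ge0$, the number $\theta_i(x)$ is the infimum of $y-\bar h_iz$ over $y\in F_i(x)$ and $z\in G_i(x)$. So, by (1.1), for $x\in C$ near $\bar x$,
$$\theta_i(x)<0\iff H_i(x)\text{ contains a number smaller than }\bar h_i. \tag{3.3}$$
Also,
$$\theta_i(\bar x)=\big(\sigma_i(\bar x)-\bar y_i\big)+\big(\bar h_i\bar z_i-\bar h_i\xi_i(\bar x)\big)$$
is a sum of two nonpositive terms. Hence $\theta_i(\bar x)\le0$, with equality exactly when $i\in I_0$.

Choose $x_k=\bar x+s_kd_k\in C$ with $s_k\searrow0$ and $d_k\to d$. By (1.2) and (3.3), for each large $k$ some index $i$ has $\theta_i(x_k)\ge0$. After passing to a subsequence, the same $i$ works for all $k$. By continuity $\theta_i(\bar x)\geq 0$, so $\theta_i(\bar x)=0$ and $i\in I_0$.

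The Lipschitz property gives $\theta_i(x_k)=\theta_i(\bar x+s_kd)+o(s_k)$. Therefore
$$0\le\limsup_{k\to\infty}\frac{\theta_i(\bar x+s_kd)-\theta_i(\bar x)}{s_k}\le\sigma_i^+(\bar x,d)+\bar h_i\,(-\xi_i)^+(\bar x,d)\le\max_{a\in A_i}\langle a,d\rangle,$$
where the last inequality is Definition 2.2. The final assertion is the case $d=0$. $\square$

**Theorem 3.5.** *Assume (A) and (NACQ), and let $(\bar x,\bar h)$ be a weak local Pareto minimal point of $(P)$. Then there are $\alpha_i\ge0$ with $\sum_{i\in I}\alpha_i=1$ such that (3.1) holds, and (3.2) holds for every $i$ with $\alpha_i>0$.*

*Proof.* Let
$$K=\Big\{\sum_{i\in I_0}\alpha_ia_i:\ a_i\in A_i,\ \alpha_i\ge0,\ \sum_{i\in I_0}\alpha_i=1\Big\}.$$
We must show that $0\in K+N$; we then set $\alpha_i=0$ for $i\notin I_0$.

The set $K$ is nonempty by Lemma 3.4. It is compact and convex because the $A_i$ are. Hence $K+N$ is closed and convex. By (2.1), its point $w$ of least norm satisfies
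$$\langle a+v,w\rangle\ge\|w\|^2\qquad\text{for all }a\in K,\ v\in N. \tag{3.4}$$
Replacing $v$ by $\lambda v$ and letting $\lambda\to+\infty$ gives $\langle v,w\rangle\ge0$ for all $v\in N$. Thus $-w\in[\Lambda(\bar x)]^-\subset T(C,\bar x)$.

Lemma 3.4 now provides $a\in K$ with $\langle a,w\rangle\le0$. With this $a$ and $v=0$, (3.4) gives $w=0$. $\square$

**Remark 3.6.** By (3.3) at $x=\bar x$, we have $i\in I_0$ if and only if $\bar h_i=\min H_i(\bar x)$. Since $H(\bar x)$ is a product, (3.2) holds for all $i$ if and only if no $h\in H(\bar x)\setminus\{\bar h\}$ satisfies $h\le\bar h$ componentwise. This covers single-valued problems and all local Pareto minimal points. In these cases Theorem 3.5 gives the entire conclusion stated in [10].

Guignard's qualification does suffice in two situations.

**Corollary 3.7.** *Assume (A) and (NGCQ), and let $(\bar x,\bar h)$ be a weak local Pareto minimal point of $(P)$. The conclusion of Theorem 3.5 holds in each of the following cases:*

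*(a) $T(C,\bar x)$ is convex;*

*(b) $\bigcup_{i\in I_0}A_i$ is a single point, as happens when $n=1$ and the two convexificators in (A) are singletons.*

*Proof.* (a) A closed convex cone equals its bipolar. Taking polars in (NGCQ) therefore gives $[\Lambda(\bar x)]^-=N^-\subset T(C,\bar x)$, which is (NACQ).

(b) If the point is $a$, Lemma 3.4 gives $-a\in[T(C,\bar x)]^-\subset N$. Give weight $1$ to any index in $I_0$. $\square$

The next statement replaces Corollaries 3.5 and 3.6 of [10], which Example 3.2 also contradicts.

**Corollary 3.8.** *Let $F_i=[f_i,l_i]$ and $G_i=[g_i,k_i]$, where $f_i\le l_i$ and $g_i\le k_i$ are locally Lipschitz functions with $f_i\ge0$ and $g_i>0$ on $C$. Suppose that $f_i$ and $-k_i$ have bounded USRCFs at $\bar x$, that (NACQ) holds, and that $(\bar x,\bar h)$ is a weak local Pareto minimal point of $(P)$. Then there are $\alpha_i\ge0$ with $\sum_{i\in I}\alpha_i=1$ such that*
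$$0\in\sum_{i\in I}\alpha_i\operatorname{co}\big[\partial^*f_i(\bar x)+\bar h_i\,\partial^*(-k_i)(\bar x)\big]+N.$$

*Proof.* Apply Theorem 3.5 with $\sigma_i=f_i$ and $\xi_i=k_i$. $\square$

The single-valued fractional problem is the case $l_i=f_i$, $k_i=g_i$.

**Remark 3.9.** Both worked examples of [10] remain covered. In its Example 3.8, $[\Lambda(0)]^-=\mathbb R_+\times\{0\}=T(C,0)$, so Theorem 3.5 applies. In its Example 3.7, the origin minimizes the first objective alone, and $\sigma_1,\xi_1$ are smooth. Corollary 3.7(b), applied to that objective, gives (3.1) with $\alpha=(1,0)$.

Finally, no weaker condition on the constraints can replace (NACQ) in Theorem 3.5. The result is in the spirit of [11, 12, 16], which concern smooth objectives.

**Proposition 3.10.** *Fix $n\ge1$, the constraints, the point $\bar x\in C$ and the convexificators defining $\Lambda(\bar x)$. If (NACQ) fails, there are single-valued locally Lipschitz $F_i,G_i$ satisfying (1.1) and (A) such that $(\bar x,(1,\dots,1))$ is a weak local Pareto minimal point of $(P)$, while (3.1) fails for all $\alpha_i\ge0$ with $\sum_{i\in I}\alpha_i=1$.*

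*Proof.* Choose a unit vector $d\in[\Lambda(\bar x)]^-\setminus T(C,\bar x)$. The unit vectors of $T(C,\bar x)$ form a compact, possibly empty, set that does not contain $d$. Hence there is $c\in(0,1)$ with $\langle d,u\rangle<c$ for every such unit vector $u$. Put
$$g(x)=c\|x-\bar x\|-\langle d,x-\bar x\rangle,\qquad F_i(x)=\{e^{g(x)}\},\qquad G_i(x)=\{1\}.$$

We have $g\ge0$ on $C$ near $\bar x$. Otherwise there would be points $x_k\to\bar x$ in $C$ with $g(x_k)<0$. Any cluster point $u$ of $(x_k-\bar x)/\|x_k-\bar x\|$ would then be a unit vector of $T(C,\bar x)$ with $\langle d,u\rangle\ge c$, contrary to the choice of $c$. So (1.2) holds with $\bar h=(1,\dots,1)$.

Since $\sigma_i^+(\bar x,v)=c\|v\|-\langle d,v\rangle$, assumption (A) holds with
$$\partial^*\sigma_i(\bar x)=\{a:\|a+d\|\le c\},\qquad \partial^*(-\xi_i)(\bar x)=\{0\}.$$
Every $a\in A_i$ satisfies $\langle a,d\rangle\le c-1$, and every $v\in N$ satisfies $\langle v,d\rangle\le0$. Each vector on the right-hand side of (3.1) therefore has inner product at most $c-1<0$ with $d$, and so is nonzero. $\square$

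## 4. Conclusion

The Guignard qualification alone does not give the optimality conditions printed in [10]. Under (A) and (NACQ), the multiplier rule holds, together with the support function equalities for every objective with a positive multiplier. Its proof needs only the selection of one objective along a feasible sequence and one projection. Among conditions on the constraints alone, (NACQ) is both necessary and sufficient for the rule to hold for all objectives satisfying (A).
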